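\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TP}[1]{(#1/TP)}
\newcommand{\STP}[1]{(#1/STP)}

\begin{document}

\title[Stable turnpike property along invariant ideals]{Necessary and sufficient conditions for the stable turnpike property along invariant ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a non-convex control problem in discrete time, with trajectories in a compact set, in which the lower limit of the utility along an ideal is maximized. Mammadov and Szuca proved the turnpike property for translation invariant ideals, assuming that the optimal stationary point is unique, that its utility level is attainable, and that there is a continuous function of Lyapunov type. For every translation invariant ideal, and without uniqueness, we find a necessary and sufficient condition for the stable turnpike property, which allows errors in the dynamics that vanish along the ideal. The condition takes one of three forms, according to a combinatorial classification of ideals. Under a controllability assumption it also characterizes the turnpike property of the unperturbed problem. Moreover, we determine the ideals for which the theorem of Mammadov and Szuca is true, and those for which it remains true without uniqueness or without continuity of the Lyapunov type function. For statistical convergence both of these hypotheses can be removed.
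\end{abstract}

\subjclass[2020]{Primary 40A35; Secondary 49J99, 37B20, 37B25}

\keywords{$\I$-convergence, statistical convergence, turnpike property, optimal control, chain recurrence, Lyapunov function}

\maketitle

\section{Introduction}

A control problem has the turnpike property if its optimal trajectories stay close to optimal stationary points at all times outside a negligible set. The property justifies replacing a dynamic problem by a static one, and for this reason it has long been studied in mathematical economics; see \cite{McK76,Zas06}. Whether it holds depends on the system, and also on which sets of times are regarded as negligible.

For integral functionals, the turnpike property is closely tied to strict dissipativity, and converse theorems are known under controllability assumptions \cite{FKJB,GM}. We deal with terminal functionals, where one maximizes a lower limit of the utility. Mamedov and Pehlivan \cite{MP,PM} treated the statistical lower limit, and Das, Dutta, Mohiuddine and Alotaibi \cite{Das} considered $A$-statistical and ideal cluster points.

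The closest results to ours are those of Mammadov and Szuca \cite{MS} and of Leonetti and Caprio \cite{LC}. The main theorem of \cite{MS} says that optimal trajectories in $\bR^m$ are $\I$-convergent to the optimal stationary point if the ideal $\I$ is invariant under translations and three conditions hold: the optimal stationary point is unique $(C1)$, its utility level is attainable $(\I/C2)$, and some continuous function $P$ decreases along the steps that start at or above this level $(C3)$. Leonetti and Caprio obtained the same conclusion in normed spaces under a stronger condition with linear $P$. They also showed that it fails for ideals containing the set of even numbers. Both theorems give sufficient conditions, which are the same for all invariant ideals. For integral functionals in continuous time, several optimal stationary points were allowed in \cite{Mam03}.

Our purpose is to find, for each invariant ideal, the exact condition for convergence to the set of optimal stationary points. No condition on the whole system can be necessary if only a small part of the system is accessible from the initial point. We therefore characterize the \emph{stable} turnpike property, in which the dynamics may be violated by errors $\I$-convergent to zero. Together with $(\I/C2)$ it implies the usual turnpike property, and under a controllability assumption $(R)$ the two are equivalent. The results are as follows.

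\begin{itemize}
\item Invariant ideals fall into three classes, and Theorem~\ref{thm:main} gives a necessary and sufficient condition for the stable turnpike property in each class. Uniqueness is not assumed. The theorems of \cite{MS} and \cite{LC} follow (Corollary~\ref{cor:unique}).
\item The theorem of \cite{MS} is true for an ideal if and only if the ideal is invariant. It extends to finitely many optimal stationary points exactly for the ideals that we call \emph{balanced}. It extends to arbitrary sets of optimal stationary points, or to Borel functions $P$, exactly for the ideals that we call \emph{recurrent} (Theorem~\ref{thm:ideals}).
\item The ideals of asymptotic and of logarithmic density zero are recurrent. For them the stable turnpike property is equivalent to an approximate dissipation inequality, which is strictly weaker than $(C3)$ (Theorem~\ref{thm:density}).
\end{itemize}

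Some of the tools are classical. For ordinary convergence, part $(2)$ of Theorem~\ref{thm:main} is essentially a consequence of Conley's theory \cite{Con}, developed for closed relations by Akin \cite{Akin}. The assumption that a Lyapunov function has a nowhere dense set of critical values is familiar from stochastic approximation \cite{BHS}. The proof of Theorem~\ref{thm:density} uses the duality between invariant measures and coboundaries from ergodic optimization \cite{Jen}. Our contribution is the classification over all invariant ideals. Its main step is a construction of non-convergent trajectories (Lemmas~\ref{le:partition} and~\ref{le:gluing}) which needs no regularity of the ideal.

Section~\ref{sec:ideals} introduces the classes of ideals, and Section~\ref{sec:problem} describes the problem and the conditions. The results and examples are in Section~\ref{sec:main}, and the proofs are in Section~\ref{sec:proofs}.

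\section{Convergence with respect to an ideal and three classes of ideals}
\label{sec:ideals}

An \emph{ideal} is a family of subsets of $\bN=\{1,2,\ldots\}$ closed under subsets and finite unions. All ideals are assumed to contain the ideal $\fin$ of finite sets and not to contain $\bN$. Intervals of indices are intervals of integers.

\subsection{$\I$-convergence and $\I$-cluster points}

Let $z=(z_n)$ be a sequence in a metric space. We write $z_n\to_\I a$ if $\{n\colon z_n\notin V\}\in\I$ for each neighbourhood $V$ of $a$. The closed set $\Gamma_\I(z)$ of \emph{$\I$-cluster points} consists of those $a$ for which $\{n\colon z_n\in V\}\notin\I$ for each neighbourhood $V$ of $a$. For a compact set $K$ we have the standard implication
\begin{equation}\label{eq:compact}
\{n\colon z_n\in K\}\notin\I\ \Longrightarrow\ K\cap\Gamma_\I(z)\neq\emptyset .
\end{equation}
Indeed, a compact set disjoint from $\Gamma_\I(z)$ is covered by finitely many open sets $V$ with $\{n\colon z_n\in V\}\in\I$.

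\subsection{Invariant, balanced and recurrent ideals}

For $A\subset\bN$ and $k\in\bZ$ put $A+k=\{n+k\colon n\in A\}\cap\bN$. We call $A$ \emph{wandering} (for $\I$) if $A\cap(A-k)\in\I$ for all $k\geq1$.

\begin{definition}
An ideal $\I$ is
\begin{enumerate}
\item \emph{invariant} if $A+k\in\I$ for all $A\in\I$ and $k\in\bZ$;
\item \emph{balanced} if, whenever $s_1<t_1<s_2<t_2<\cdots$ and $\{s_i\colon i\in\bN\}\in\I$, also $\{t_i\colon i\in\bN\}\in\I$;
\item \emph{recurrent} if it is invariant and contains all its wandering sets.
\end{enumerate}
\end{definition}

By omitting $s_1$ we see that the two sequences in $(2)$ play symmetric roles. Property $(3)$ is a form of Poincar\'e recurrence; recurrence for ideals generated by submeasures is studied in \cite{FS}.

\begin{proposition}
Recurrent ideals are balanced, and balanced ideals are invariant.
\end{proposition}

\begin{proof}
Let $\I$ be recurrent, and let $S=\{s_i\}\in\I$ and $T=\{t_i\}$ be as in $(2)$. Then $T\cap(T-k)\subset\bigcup_{0<j<k}(S-j)\in\I$ for $k\ge1$. So $T$ is wandering and $T\in\I$.

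Let $\I$ be balanced and $A\in\I$. Each of the even and the odd part of $A$ is either finite or alternates with its translates by $1$ and by $-1$. Hence $A\pm1\in\I$, and invariance follows by induction.
\end{proof}

\begin{example}\label{ex:ideals}
$(1)$ The van der Waerden ideal $\W$ consists of the sets that do not contain arbitrarily long arithmetic progressions. It is invariant but not balanced. To see this, put $t_0=0$ and take a set $\{t_i\colon i\geq1\}\notin\W$ with $t_i-t_{i-1}>i^2+1$. Choose inductively $s_i\in(t_{i-1},t_i)$ different from all $2s_q-s_p$ with $p<q<i$. Then $\{s_i\}$ contains no progression of length three.

$(2)$ The ideals $\fin$ and $\I_{1/n}=\{A\colon\sum_{n\in A}1/n<\infty\}$ are clearly balanced. They are not recurrent, since $\{\lfloor k\log k\rfloor\colon k\geq2\}$ has gaps tending to infinity and belongs to neither of them.

$(3)$ Let $w^j=(w^j_n)_{n\in\bN}$, $j\in\bN$, be probability vectors such that
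$$v_j=w^j_1+\sum_n|w^j_{n+1}-w^j_n|\to0 .$$
Write $w^j(A)=\sum_{n\in A}w^j_n$ and $\I_w=\{A\colon w^j(A)\to0\}$. Weights proportional to $1$ and to $1/n$ on $[1,j]$ give the ideals $\I_d$ and $\I_{log}$ of sets of asymptotic and of logarithmic density zero. For a bounded real sequence $g$, summation by parts gives
\begin{equation}\label{eq:parts}
\Big|\sum_n w^j_n(g_{n+1}-g_n)\Big|\leq v_j\sup_n|g_n| .
\end{equation}
Hence $w^j(A+k)-w^j(A)\to0$ for every $k$, and $\I_w$ is invariant. If $A$ is wandering, then the pairwise intersections of $A-1,\ldots,A-N$ belong to $\I_w$, so $N\limsup_jw^j(A)\leq1$ for every $N$. Thus $\I_w$ is recurrent.
\end{example}

\section{The control problem and the conditions}
\label{sec:problem}

Let $(X,d)$ be a metric space, and give $X\times X$ the maximum metric. We fix a closed set $G\subset X\times X$, a compact set $C\subset X$ such that $G\cap(C\times X)$ is compact, a point $\zeta^0\in C$ and a continuous function $\phi\colon X\to\bR$. A \emph{trajectory} is a sequence $x=(x_n)$ in $C$ with
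$$x_1=\zeta^0,\qquad (x_n,x_{n+1})\in G\quad(n\in\bN). \eqno(*)$$
It is \emph{optimal} if it maximizes, among all trajectories, the functional
$$J_\I(x)=\I\text{-}\liminf\phi(x_n)=\sup\{r\in\bR\colon\{n\colon\phi(x_n)<r\}\in\I\}. \eqno(**)$$

In \cite{MS}, $X=\bR^m$ and $x_{n+1}=f(x_n,u_n)$, where $f$ is continuous, $u_n$ ranges over a compact subset $U$ of a Euclidean space, and all solutions starting at $\zeta^0$ stay in $C$. This is the case $G=\{(a,f(a,u))\colon a\in\bR^m,\ u\in U\}$. We call such problems \emph{standard}.

Let $M=\{a\colon(a,a)\in G\}$ be the set of stationary points. As in \cite{MS}, we assume that $\phi$ attains its maximum $\phi^\star$ on $M$, and that the set $M^\star$ of maximizers is contained in $C$. Put
$$D^\star=\{a\in C\colon\phi(a)\geq\phi^\star\},\qquad H=G\cap(D^\star\times X),\qquad h(a)=\dist(a,M^\star).$$
The sets $M^\star$, $D^\star$ and $H$ are compact. A \emph{descent function} is a function $P\colon X\to\bR$ such that $P(b)\leq P(a)$ for all $(a,b)\in H$, with strict inequality if $a\notin M^\star$. The hypotheses of \cite{MS} are:
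\begin{itemize}
\item[$(C1)$:] $M^\star$ consists of one point $\zeta^\star$;
\item[$(\I/C2)$:] some trajectory $x$ satisfies $J_\I(x)\geq\phi^\star$;
\item[$(C3)$:] there is a continuous descent function.
\end{itemize}

The \emph{defect} of a pair $(a,b)\in C\times C$ is
$$e(a,b)=\max\{\dist((a,b),G),\ \phi^\star-\phi(a)\}.$$
It is continuous and non-negative, and it vanishes exactly when $(a,b)\in H$. A sequence $x$ in $C$ is \emph{$\I$-good} if $e(x_n,x_{n+1})\to_\I0$. In a standard problem this means that $J_\I(x)\geq\phi^\star$ and $x_{n+1}=f(x_n,u_n)+\xi_n$ for some $u_n\in U$ and $\xi_n\to_\I0$. The \emph{turnpike property} and the \emph{stable turnpike property} are:
\begin{itemize}
\item[$\TP{\I}$:] optimal trajectories exist, and each of them satisfies $h(x_n)\to_\I0$;
\item[$\STP{\I}$:] every $\I$-good sequence satisfies $h(x_n)\to_\I0$.
\end{itemize}
Under $(C1)$ the conclusion reads $x_n\to_\I\zeta^\star$.

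\begin{lemma}\label{le:TP}
For any ideal, $\TP{\I}$ holds if and only if $(\I/C2)$ holds and every $\I$-good trajectory satisfies $h(x_n)\to_\I0$.
\end{lemma}

\begin{proof}
A trajectory is $\I$-good exactly when $J_\I(x)\geq\phi^\star$, and $h(x_n)\to_\I0$ implies $J_\I(x)=\phi^\star$. So either statement implies that the maximum of $J_\I$ is $\phi^\star$. In that case the optimal trajectories are the $\I$-good ones.
\end{proof}

A \emph{path} is a sequence $z$ in $C$ indexed by an interval of $\bZ$. It is an \emph{$\eta$-path} if all its steps satisfy $e(z_k,z_{k+1})\leq\eta$, and it is \emph{exact} if all its steps belong to $G$. A point is \emph{reachable} if a finite exact path leads to it from $\zeta^0$. Let
$$Y=\{y\in C^{\bZ}\colon (y_k,y_{k+1})\in H\text{ for all }k\in\bZ\},\qquad D^\infty=\{y_0\colon y\in Y\}.$$
The set $Y$ of \emph{complete paths} is compact in the product topology and invariant under the shift $\sigma$ and its inverse, where $(\sigma y)_k=y_{k+1}$. We have $M^\star\subset D^\infty\subset D^\star$.

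A finite set $F\subset\bZ$ is \emph{$\varepsilon$-blocking} if for each $y\in Y$ there is $k\in F$ with $h(y_k)<\varepsilon$. This notion depends only on the system. Our three conditions are:
\begin{itemize}
\item[$(CP)$:] all complete paths lie in $M^\star$, that is, $D^\infty=M^\star$;
\item[$(ND)$:] there is a continuous descent function $P$ with $P(M^\star)$ nowhere dense in $\bR$;
\item[$(\I/B)$:] for each $\varepsilon>0$ and each $A\subset\bN$ with $A\notin\I$, there is an $\varepsilon$-blocking set $F$ such that $\{n\in\bN\colon n+F\subset A\}\notin\I$.
\end{itemize}
Here $n+F=\{n+k\colon k\in F\}\subset\bZ$.

\begin{lemma}\label{le:CP}
$(CP)$ implies $(\I/B)$. If $\I$ is invariant and not recurrent, the two conditions are equivalent.
\end{lemma}

\begin{proof}
$(CP)$ says that singletons are $\varepsilon$-blocking for all $\varepsilon$, so we can take $F=\{0\}$ in $(\I/B)$. Conversely, let $A\notin\I$ be wandering. By invariance,
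\begin{equation}\label{eq:wandering}
\{n\colon n+F\subset A\}\in\I\quad\text{whenever $F$ has at least two elements.}
\end{equation}
The empty set is not blocking. So $(\I/B)$ gives an $\varepsilon$-blocking singleton for each $\varepsilon$, and $(CP)$ follows by shift invariance of $Y$.
\end{proof}

Finally, $(R)$ denotes the conjunction of the following controllability conditions.
\begin{itemize}
\item[$(R1)$:] Every point of $D^\infty$ is reachable.
\item[$(R2)$:] There is $\zeta^\star\in M^\star$ with this property: for each $\eta>0$ there are $\delta>0$ and $L\in\bN$ such that every $a\in D^\infty$ with $h(a)<\delta$ can be joined to $\zeta^\star$, and $\zeta^\star$ to $a$, by exact $\eta$-paths of at most $L$ steps.
\end{itemize}
Under $(C1)$, condition $(R2)$ is a weak form of local controllability at $\zeta^\star$.

\section{Main results}
\label{sec:main}

The following theorem covers all invariant ideals. The proofs for this section are given in Section~\ref{sec:proofs}.

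\begin{theorem}\label{thm:main}
Let $\I$ be an invariant ideal.
\begin{enumerate}
\item If $\I$ is not balanced, then $\STP{\I}$ is equivalent to $(CP)$.
\item If $\I$ is balanced and not recurrent, then $\STP{\I}$ is equivalent to $(ND)$.
\item If $\I$ is recurrent, then $\STP{\I}$ is equivalent to $(\I/B)$.
\item In all cases, $\STP{\I}$ and $(\I/C2)$ imply $\TP{\I}$. If $(R)$ holds, then $\TP{\I}$, $\STP{\I}$ and $(\I/B)$ are equivalent.
\end{enumerate}
\end{theorem}

For a unique optimal stationary point we obtain a stable version of the theorem of \cite{MS}, together with a converse.

\begin{corollary}\label{cor:unique}
Under $(C1)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $(C3)$;
\item[(b)] $(CP)$;
\item[(c)] $\STP{\I}$ holds for every invariant ideal;
\item[(d)] $\STP{\I}$ holds for some invariant ideal which is not recurrent;
\item[(e)] there is a continuous $P\colon X\to\bR$ with $P(b)<P(a)$ for all $(a,b)\in H$ other than $(\zeta^\star,\zeta^\star)$.
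\end{enumerate}
If $(R)$ holds, then $\STP{\I}$ can be replaced by $\TP{\I}$ in \textup{(c)} and \textup{(d)}.
\end{corollary}

The implication (a)$\Rightarrow$(c) and Lemma~\ref{le:TP} give the main theorem of \cite{MS}. The same implication gives \cite[Theorem~2.1]{LC}. There $G$ is the graph of a continuous compact-valued correspondence on a normed space, and the optimal path satisfies $J_\I(x)\geq\phi^\star$ and lies in a compact set $K$ outside a set of indices from $\I$. Replacing the exceptional terms by $\zeta^\star$ gives an $\I$-good sequence in $C=K\cup\{\zeta^\star\}$.

The hypothesis in \cite{LC} is of the form (e) with linear $P$, and \cite{MS} leaves open whether it is really stronger than $(C1)$ and $(C3)$. By the corollary, linearity is the only difference. It is a real one: for $f(a,u)=-a/2$, $\phi\equiv0$, $\zeta^0=1$ and $C=[-1,1]$, the function $|a|$ is a descent function and no linear function is.

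The next theorem shows which hypotheses of \cite{MS} are needed for which ideals.

\begin{theorem}\label{thm:ideals}
Let $\I$ be any ideal. In each row below, the hypothesis implies $\TP{\I}$ for all problems satisfying $(\I/C2)$ if and only if $\I$ has the stated property.
\begin{center}
\begin{tabular}{lll}
 & Hypothesis & Property of $\I$\\ \hline
$(1)$ & $(C1)$ and $(C3)$ & invariant\\
$(2)$ & $M^\star$ is finite and $(C3)$ holds & balanced\\
$(3)$ & $(C3)$ & recurrent\\
$(4)$ & $(C1)$ holds and there is a Borel descent function & recurrent\\
$(5)$ & there is a Borel descent function & recurrent
\end{tabular}
\end{center}
If $\I$ has the property, the hypothesis implies $\STP{\I}$. If it does not, there is a counterexample which is a standard problem in $\bR$ or $\bR^2$.
\end{theorem}

We now give the counterexamples. In each of them $\phi=-\dist(\cdot,D)$ for a compact set $D\subset C$ containing a reachable stationary point. Thus $\phi^\star=0$, $D^\star=D$, and $(\I/C2)$ holds for every ideal.

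\begin{example}\label{ex:finite}
Let $C=\{-2,-1,0,1\}$, $D=\{-1,0,1\}$, $\zeta^0=-2$ and $\emptyset\neq Z\subset D$. Allow a step $a\to b$ in $C$ if $b<a$, or $a=-2$, or $a=b\in Z$. Let a finite set $U$ index the maps $C\to C$ which make only allowed steps, and extend each of them continuously to $\bR$. This is a standard problem with $M^\star=Z$, and $P(a)=a$ is a descent function.

(i) Let $\I$ be not invariant, and take $Z=\{0\}$. There is $A\in\I$ with $(A-1)\cup(A+1)\notin\I$. Passing to a subset, we may assume that $A$ lies in one residue class modulo $4$ and that $\min A\geq4$. Put $x_1=-2$, put $(x_{n-1},x_n,x_{n+1})=(-1,-2,1)$ for $n\in A$, and let all other terms be $0$. This is an $\I$-good trajectory with $h(x_n)=1$ on $(A-1)\cup(A+1)$. So $\TP{\I}$ fails.

(ii) Let $\I$ be not balanced, and take $Z=\{-1,1\}$. Choose $s_1<t_1<s_2<\cdots$ with $\{s_i\}\in\I$ and $\{t_i\}\notin\I$. Put $x_n=-2$ for $n<s_1$ and for $n=s_i$, $x_n=1$ for $s_i<n<t_i$, $x_{t_i}=0$, and $x_n=-1$ for $t_i<n<s_{i+1}$. This is an $\I$-good trajectory with $h(x_{t_i})=1$. So $\TP{\I}$ fails.
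\end{example}

\begin{example}\label{ex:segment}
Let $\pi\colon\bR\to[0,1]$ be the nearest point map. In $\bR^2$ take $U=[-1,1]$, $C=[0,1]\times[-1,1]$, $\zeta^0=(0,0)$ and
$$f((s,t),u)=(\pi(s+t),u),\qquad D=([0,1]\times\{0\})\cup\{(1,-1)\}.$$
Then $M^\star=[0,1]\times\{0\}$, and $(C3)$ holds with $P(s,t)=s$. For $s,s'\in[0,1]$ and $\tau=(s'-s)/N$, the sequence
$$(s,0),\ (s,\tau),\ (s+\tau,\tau),\ \ldots,\ (s'-\tau,\tau),\ (s',0)$$
is an exact $1/N$-path of $N+1$ steps. The point $(1,-1)$ can follow $(1,0)$, and it is at distance $1$ from $M^\star$. Hence $(R)$ holds. The complete path
$$\ldots,(1,0),(1,0),(1,-1),(0,0),(0,0),\ldots$$
violates $(CP)$. By Lemma~\ref{le:CP} and Theorem~\ref{thm:main}(4), $\TP{\I}$ fails for every invariant ideal which is not recurrent.
\end{example}

\begin{example}\label{ex:borel}
In $\bR$ take $C=[-1,1]$, $\zeta^0=0$, $D=\{0\}\cup\{2^{-k}\colon k\geq0\}$, $U=\{0,1,2\}\times[0,1]$ and
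$$f(a,(i,t))=\begin{cases}\max\{a/2,-ta\}&\text{if } i=0,\\ -\max\{|a|,t\}&\text{if } i=1,\\ 1-|a|/3&\text{if } i=2.\end{cases}$$
The only successor in $D$ of a point $a\in D\setminus\{0\}$ is $a/2$. So $M^\star=\{0\}$. A Borel descent function is given by $P(0)=2$, $P(a)=a$ on $D\setminus\{0\}$, and $P=-1$ outside $D$.

For $a\in D$, the sequences $0,-a,a$ and $a,-a,0$ are exact $a$-paths, so $(R)$ holds. The complete path $\ldots,0,0,1,\frac12,\frac14,\ldots$ violates $(CP)$. As before, $\TP{\I}$ fails for every invariant ideal which is not recurrent.

For recurrent ideals, such as $\I_d$, this problem has the turnpike property by Theorem~\ref{thm:ideals}. The theorems of \cite{LC,MS} do not apply to it, because $(C3)$ fails by Corollary~\ref{cor:unique}.
\end{example}

\subsection{Special cases}

\subsubsection*{Classical convergence}
Theorem~\ref{thm:main} and Example~\ref{ex:ideals}(2) give the following. For its last assertion, note that a countable compact subset of $\bR$ is nowhere dense.

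\begin{corollary}
Let $\I=\fin$ or $\I=\I_{1/n}$. Then $\STP{\I}$ is equivalent to $(ND)$. In particular, if $M^\star$ is countable, then $(\I/C2)$ and $(C3)$ imply $\TP{\I}$.
\end{corollary}

\subsubsection*{Statistical convergence}
For the ideals of Example~\ref{ex:ideals}(3), condition $(\I/B)$ becomes an approximate dissipation inequality:
\begin{itemize}
\item[$(AD)$:] for each $\varepsilon>0$ there is a continuous $P\colon X\to\bR$ such that
$$P(b)<P(a)-h(a)+\varepsilon\quad\text{for all }(a,b)\in H.$$
\end{itemize}

\begin{theorem}\label{thm:density}
Let $\I$ be $\I_d$, $\I_{log}$ or any other ideal $\I_w$ from Example~\ref{ex:ideals}(3). Then $\STP{\I}$ is equivalent to $(AD)$. If $(R1)$ holds, then $\TP{\I}$ is also equivalent to $(AD)$.
\end{theorem}

Thus the stable turnpike property is the same for all these ideals. By Theorem~\ref{thm:ideals}, $(C3)$ implies $(AD)$. Example~\ref{ex:borel} shows that the converse fails, even under $(C1)$.

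\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Sufficient conditions}

Given a sequence $x$ in $C$, put $x_n=x_1$ for $n\leq0$, and let $\tilde x_n=(x_{n+k})_{k\in\bZ}$ for $n\in\bN$. This is a sequence in the compact metrizable space $C^\bZ$. Write $\Omega=\Gamma_\I(\tilde x)$.

\begin{lemma}\label{le:omega}
If $\I$ is invariant and $x$ is $\I$-good, then $\Omega\subset Y$ and $\sigma\Omega=\Omega$.
\end{lemma}

\begin{proof}
By invariance, $e(x_{n+k},x_{n+k+1})\to_\I0$ for each fixed $k$. So the continuous function $z\mapsto e(z_k,z_{k+1})$ vanishes on $\Omega$. The second assertion follows from invariance, since $\sigma$ is a homeomorphism and $\sigma\tilde x_n=\tilde x_{n+1}$.
\end{proof}

\begin{lemma}\label{le:sufficient}
Each of the following implies $\STP{\I}$:
\begin{enumerate}
\item[(a)] $\I$ is invariant and $(\I/B)$ holds;
\item[(b)] $\I$ is balanced and $(ND)$ holds;
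\item[(c)] $\I$ is recurrent and there is a Borel descent function $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
In all three cases $\I$ is invariant. Suppose that $x$ is $\I$-good and that $A=\{n\colon h(x_n)\geq\varepsilon\}\notin\I$ for some $\varepsilon>0$. By (\ref{eq:compact}) there is $y\in\Omega$ with $h(y_0)\geq\varepsilon$.

(a) Let $F$ be the $\varepsilon$-blocking set given by $(\I/B)$ for $A$. By (\ref{eq:compact}), the compact set $\{z\in C^\bZ\colon h(z_k)\geq\varepsilon\text{ for all }k\in F\}$ meets $\Omega\subset Y$. This is impossible for an $\varepsilon$-blocking set.

(b) We have $P(y_1)<P(y_0)$. Choose $c\notin P(M^\star)$ strictly between these numbers, and put
$$T=\{n\colon P(x_n)>c\geq P(x_{n+1})\},\qquad S=\{n\colon P(x_n)\leq c<P(x_{n+1})\}.$$
Since $y\in\Omega$ and $P$ is continuous, $T\notin\I$. The elements of $S$ and $T$ alternate, so $S\notin\I$. By (\ref{eq:compact}) there is $z\in\Omega$ with $P(z_0)\leq c\leq P(z_1)$. Since $(z_0,z_1)\in H$, this forces $z_0\in M^\star$ and $P(z_0)=c$, contrary to the choice of $c$.

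(c) We first show that each non-empty relatively open set $W\subset\Omega$ meets $\sigma^{-k}W$ for some $k\geq1$. Take a closed neighbourhood $K$ in $C^\bZ$ of a point of $W$, with $K\cap\Omega\subset W$. The set $B=\{n\colon\tilde x_n\in K\}$ is not in $\I$, so $B\cap(B-k)\notin\I$ for some $k\geq1$. By (\ref{eq:compact}), $K\cap\sigma^{-k}K$ meets $\Omega$. As $\sigma\Omega=\Omega$, the claim follows.

The Borel sets $E_c=\{z\in\Omega\colon P(z_1)<c<P(z_0)\}$, with $c$ rational, cover the non-empty relatively open set $\{z\in\Omega\colon h(z_0)>0\}$. By Baire's theorem some $E_c$ is non-meager in $\Omega$. Having the Baire property, it is comeager in a non-empty relatively open set $W$. For $k$ as above, both $E_c$ and $\sigma^{-k}E_c$ are comeager in $W\cap\sigma^{-k}W$, so they have a common point $z$. Then $P(z_1)<c<P(z_k)$. This is impossible, because $P$ does not increase along $z\in Y$.
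\end{proof}

\subsection{Construction of non-convergent sequences}

If $(\I/B)$ fails for a set $A$, then complete paths can avoid a neighbourhood of $M^\star$ at the times from $A$ in long windows around most indices. We first cut $\bN$ into such windows, and then join the paths.

\begin{lemma}\label{le:partition}
Let $\F$ be a family of finite subsets of $\bZ$ which contains the singletons and is closed under subsets and translations. Let $A\subset\bN$ satisfy $\{n\colon n+F\subset A\}\in\I$ for every finite $F\notin\F$. Then $\bN$ can be partitioned into consecutive finite intervals $Q_1,Q_2,\ldots$, with $\ell_j$ elements in $Q_j$, so that
\begin{enumerate}
\item[(i)] $A\cap Q_j\in\F$ for all $j$;
\item[(ii)] $\ell_j/3\leq\ell_{j+1}\leq3\ell_j$ for all $j$;
\item[(iii)] $\bigcup\{Q_j\colon\ell_j\leq r\}\in\I$ for all $r\in\bN$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(n)$ be the largest $r\in[0,n]$ such that $A\cap[n-r,n+r]\in\F$. Since $\F$ is closed under subsets, $|\rho(n+1)-\rho(n)|\leq1$. If $\rho(n)<r\leq n$, then $n+F\subset A$ for one of the finitely many sets $F\subset[-r,r]$ outside $\F$. Hence
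\begin{equation}\label{eq:rho}
\{n\colon\rho(n)<r\}\in\I\quad\text{for all }r\in\bN.
\end{equation}
Define $q_1=1$, $\ell_j=1+\lfloor\rho(q_j)/2\rfloor$, $q_{j+1}=q_j+\ell_j$ and $Q_j=[q_j,q_{j+1}-1]$. Then (i) holds, because $Q_j\subset[q_j,q_j+\rho(q_j)]$.

We have $2\ell_j-2\leq\rho(q_j)\leq2\ell_j-1$, and therefore $\ell_j-2\leq\rho(q_{j+1})\leq3\ell_j-1$. It follows that $\ell_j\leq2\ell_{j+1}+1$ and $2\ell_{j+1}\leq3\ell_j+1$, which gives (ii). Finally, $\rho<3\ell_j$ on $Q_j$, so (iii) follows from (\ref{eq:rho}).
\end{proof}

\begin{lemma}\label{le:gluing}
Let $A\notin\I$, $\varepsilon>0$ and $\zeta^\star\in M^\star$, and let $(Q_j)$ be a partition of $\bN$ into consecutive intervals satisfying \textup{(ii)} and \textup{(iii)}. Suppose that for each $\eta>0$ there is $L(\eta)\in\bN$ with the following property. For every $j$ there is an $\eta$-path $z$, indexed by $[\min Q_j-L(\eta),\max Q_j+L(\eta)]$, which begins and ends at $\zeta^\star$ and satisfies $h(z_n)\geq\varepsilon$ for all $n\in A\cap Q_j$.

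Then there is an $\I$-good sequence $x$ with $\{n\colon h(x_n)\geq\varepsilon\}\notin\I$. If all these paths are exact and $\zeta^\star$ is reachable, then $x$ can be chosen to be a trajectory.
\end{lemma}

\begin{proof}
For $i\in\bN$ put $r_i=3\max\{i,L(1/i)\}$. If $\ell_j\geq r_1$, let $i(j)$ be the largest $i$ with $r_i\leq\ell_j$. Fix $j_0\geq2$. By (iii), the union of the $Q_j$ with $j<j_0$ or $\ell_j<r_1$ belongs to $\I$. Split the remaining indices $j$ according to their residue modulo $3$. For one of the three classes, say $\Lambda$,
$$A'=A\cap\bigcup_{j\in\Lambda}Q_j\notin\I .$$

The intervals $W_j=Q_{j-1}\cup Q_j\cup Q_{j+1}$, $j\in\Lambda$, are pairwise disjoint. For $j\in\Lambda$ take the given path with $\eta=1/i(j)$. Its domain lies in $W_j$, because $L(1/i(j))\leq\ell_j/3\leq\ell_{j\pm1}$. Let $x$ coincide with these paths on their domains, and put $x_n=\zeta^\star$ elsewhere. Then $h(x_n)\geq\varepsilon$ on $A'$.

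Each step of $x$ is either a step of one of the paths or the step $(\zeta^\star,\zeta^\star)$, whose defect is zero. So if $e(x_n,x_{n+1})>1/i$, then $n\in W_j$ for some $j\in\Lambda$ with $i(j)<i$. For this $j$ we have $\ell_j<r_i$. By (ii), $n$ lies in an interval $Q_l$ with $\ell_l\leq3r_i$. Now (iii) shows that $x$ is $\I$-good.

For the last assertion, take $j_0$ so large that an exact path from $\zeta^0$ to $\zeta^\star$ fits before $Q_{j_0-1}$, and replace the first terms of $x$ by this path.
\end{proof}

The last lemma is a version of Conley's construction \cite{Akin,Con}; we include its short proof. A \emph{$\delta$-chain} is a finite sequence $(a_0,b_0),\ldots,(a_n,b_n)$ in $H$, with $n\geq0$, such that $d(b_{i-1},a_i)<\delta$ for $1\leq i\leq n$. A pair $(a_0,b_0)\in H$ is \emph{cyclic} if for every $\delta>0$ it begins a $\delta$-chain with $d(b_n,a_0)<\delta$. In that case $a_0,a_1,\ldots,a_n,a_0$ is a closed $\delta$-path in $D^\star$. Extend these paths periodically to $\bZ$, with $a_0$ at index $0$. By continuity of $e$, each of their limit points in $C^\bZ$ as $\delta\to0$ is a complete path $y$ with $(y_0,y_1)=(a_0,b_0)$.

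\begin{lemma}\label{le:conley}
There is a continuous $P\colon X\to[0,1]$ such that $P(M^\star)$ lies in the middle-third Cantor set, $P(b)\leq P(a)$ for all $(a,b)\in H$, and the inequality is strict for all non-cyclic pairs.
\end{lemma}

\begin{proof}
Let $(a_0,b_0)\in H$ be non-cyclic, as witnessed by $\delta$. Let $V$ be the set of the last points $b_n$ of all $\delta$-chains beginning with $(a_0,b_0)$, and put $p=\min\{1,\dist(\cdot,V)/\delta\}$. Then $p(a_0)=1$ and $p(b_0)=0$. If $(a,b)\in H$ and $p(a)<1$, then $(a,b)$ prolongs one of these chains, so $p(b)=0$. Hence $p(b)\leq p(a)$ on $H$. Taking $a=b\in M^\star$, we see that $p$ has only the values $0$ and $1$ on $M^\star$.

The relatively open sets $\{(a,b)\in H\colon p(b)<p(a)\}$ obtained in this way cover the non-cyclic pairs. Since $H$ is second countable, countably many functions $p_1,p_2,\ldots$ suffice; we add zero functions if there are only finitely many. Take $P=\sum_i2\cdot3^{-i}p_i$.
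\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In $(1)$--$(3)$ the conditions are sufficient by Lemmas~\ref{le:CP} and~\ref{le:sufficient}. We prove that they are necessary, and then prove $(4)$.

\medskip
{\bf 1.} Let $s_1<t_1<s_2<\cdots$ with $S=\{s_i\}\in\I$ and $T=\{t_i\}\notin\I$. If $(CP)$ fails, there is $y\in Y$ with $h(y_0)>0$. Put $x_n=y_{n-t_i}$ for $s_i\leq n<s_{i+1}$, and $x_n=y_0$ for $n<s_1$. The defect $e(x_n,x_{n+1})$ vanishes for $n$ outside $[1,s_1]\cup(S-1)$, so $x$ is $\I$-good. Since $x_n=y_0$ for $n\in T$, $\STP{\I}$ fails.

\medskip
{\bf 2.} Let $\I$ be not recurrent and let $\STP{\I}$ hold. It suffices to show that $a\in M^\star$ for every cyclic pair $(a,b)$, since then the function from Lemma~\ref{le:conley} satisfies $(ND)$. Suppose that $(a,b)$ is cyclic and $\varepsilon=h(a)>0$. Take closed $\delta_i$-paths $\gamma_i$ in $D^\star$ through $a$, with $\delta_i\to0$. Let $c_i$ be a point of $\gamma_i$ at which $h$ is smallest. Passing to a subsequence, we may assume that $c_i\to c$.

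If $h(c)>0$, then a limit point of the periodic extensions of the $\gamma_i$ is a complete path $y$ with $h(y_k)\geq h(c)$ for all $k$. The sequence $(y_n)_{n\in\bN}$ contradicts $\STP{\I}$.

So $c\in M^\star$. Start at $c$, step to $c_i$, go once around $\gamma_i$, and step back to $c$. The first and the last step have defect at most $d(c,c_i)$. Thus for each $\eta>0$ there is a finite $\eta$-path from $c$ to $c$ through $a$. Let $L(\eta)$ be its number of steps.

Take a wandering set $A\notin\I$. By (\ref{eq:wandering}), Lemma~\ref{le:partition} applies with $\F$ the family of sets having at most one element. If $A\cap Q_j=\{n\}$, index the above path so that it visits $a$ at time $n$, and extend it by the constant $c$ on both sides. If $A\cap Q_j=\emptyset$, take the constant path $c$. Lemma~\ref{le:gluing}, with $\zeta^\star=c$, now contradicts $\STP{\I}$.

\medskip
{\bf 3.} Suppose that $(\I/B)$ fails for $\varepsilon$ and $A\notin\I$. Let $\F$ be the family of finite sets which are not $\varepsilon$-blocking. It is closed under subsets and translations. It contains $\{0\}$, because $\{n\colon n+\{0\}\subset A\}=A\notin\I$. Lemma~\ref{le:partition} gives intervals $Q_j$, and by (i) there are $y^j\in Y$ such that
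\begin{equation}\label{eq:yj}
h(y^j_n)\geq\varepsilon\quad\text{for all }n\in A\cap Q_j .
\end{equation}

Now let $\I$ be recurrent, and put $x_n=y^j_n$ for $n\in Q_j$. The set $E=\{\min Q_j\colon j\in\bN\}$ is wandering, since
$$E\cap(E-k)\subset\bigcup\{Q_j\colon\ell_j\leq k\}\in\I .$$
Hence $E\in\I$. The defect $e(x_n,x_{n+1})$ vanishes for $n\notin E-1$, so $x$ is $\I$-good. By (\ref{eq:yj}), $h(x_n)\geq\varepsilon$ on $A$, and $\STP{\I}$ fails.

\medskip
{\bf 4.} The first assertion follows from Lemma~\ref{le:TP}. Assume $(R)$. Then $(\I/C2)$ holds, because a trajectory can reach a point of $M^\star$ and stay there. With Lemma~\ref{le:sufficient}(a), this gives
$$(\I/B)\Longrightarrow\STP{\I}\Longrightarrow\TP{\I}.$$
Suppose that $(\I/B)$ fails. By Lemma~\ref{le:TP} it remains to find an $\I$-good trajectory for which $h(x_n)$ is not $\I$-convergent to $0$.

If some $y\in Y$ has $\inf_kh(y_k)>0$, we reach $y_0$ by $(R1)$ and then follow $y$. Otherwise, for each $\delta>0$ the open sets $\{y\in Y\colon h(y_k)<\delta\}$, $k\in\bZ$, cover $Y$. By compactness and shift invariance there is $N(\delta)$ such that any $N(\delta)$ consecutive terms of any complete path include one with $h<\delta$.

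Take $\varepsilon$, $A$, $Q_j$ and $y^j$ from the first paragraph of step~3, which did not use recurrence. Given $\eta>0$, take $\delta$ and $L$ from $(R2)$, and put $N=N(\delta)$. For each $j$ choose
$$p\in[\min Q_j-N,\ \min Q_j-1],\qquad q\in[\max Q_j+1,\ \max Q_j+N]$$
with $h(y^j_p)<\delta$ and $h(y^j_q)<\delta$. Use $(R2)$ to go from $\zeta^\star$ to $y^j_p$, follow $y^j$ on $[p,q]$, and use $(R2)$ to return to $\zeta^\star$. After extension by the constant $\zeta^\star$, this is an exact $\eta$-path as required in Lemma~\ref{le:gluing}, with $L(\eta)=N+L$. Since $\zeta^\star$ is reachable, that lemma gives the trajectory.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
(a)$\Rightarrow$(b). For $y\in Y$ the sequence $P(y_k)$ is bounded and non-increasing, so it has limits as $k\to\pm\infty$. Any limit point $(a,b)$ of $(y_k,y_{k+1})$, in either direction, lies in $H$ and satisfies $P(a)=P(b)$. Hence $a=\zeta^\star$, and both limits equal $P(\zeta^\star)$. So $P(y_k)$ is constant, and therefore $y_k\in M^\star$ for all $k$.

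(b)$\Rightarrow$(e). Each cyclic pair is a step of a complete path, so $(\zeta^\star,\zeta^\star)$ is the only cyclic pair. Apply Lemma~\ref{le:conley}. The implication (e)$\Rightarrow$(a) is clear.

Next, (b) implies (c) by Lemmas~\ref{le:CP} and~\ref{le:sufficient}(a), and (c) implies (d) with $\I=\fin$. By parts $(1)$ and $(2)$ of Theorem~\ref{thm:main}, (d) implies (b) or (a). The last assertion follows from part $(4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ideals}]
Suppose that $\I$ has the stated property. Then $\STP{\I}$ follows from Corollary~\ref{cor:unique} in row $(1)$, from Lemma~\ref{le:sufficient}(b) in row $(2)$, and from Lemma~\ref{le:sufficient}(c) in rows $(3)$--$(5)$. With $(\I/C2)$, Lemma~\ref{le:TP} gives $\TP{\I}$.

If $\I$ is not invariant, Example~\ref{ex:finite}(i) is a counterexample in all rows. If $\I$ is not balanced, Example~\ref{ex:finite}(ii) is a counterexample in row $(2)$. If $\I$ is invariant and not recurrent, we use Example~\ref{ex:segment} in row $(3)$ and Example~\ref{ex:borel} in rows $(4)$ and $(5)$.
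\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Assume $(AD)$ and let $x$ be $\I$-good. Fix $\varepsilon>0$ and the corresponding $P$. By (\ref{eq:compact}) and Lemma~\ref{le:omega},
$$\{n\colon h(x_n)+P(x_{n+1})-P(x_n)\geq\varepsilon\}\in\I .$$
The functions $h$ and $P$ are bounded on $C$. Averaging with the weights $w^j$ and using (\ref{eq:parts}), we get $\limsup_j\sum_nw^j_nh(x_n)\leq\varepsilon$. Since $\varepsilon$ is arbitrary, these averages tend to $0$. Markov's inequality gives $h(x_n)\to_\I0$. So $\STP{\I}$ holds. Under $(R1)$ we have $(\I/C2)$, and hence also $\TP{\I}$.

Now suppose that $(AD)$ fails for some $\varepsilon>0$. In the Banach space of continuous functions on $H$, the open convex set $O=\{g\colon\max g<\varepsilon\}$ is then disjoint from the affine subspace $\mathcal A$ of the functions $(a,b)\mapsto h(a)+P(b)-P(a)$, with $P$ continuous on $X$. By the Hahn--Banach and Riesz theorems there is a non-zero signed measure $\nu$ on $H$ such that
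$$\int g\,d\nu\leq\int g'\,d\nu\quad\text{for all }g\in O,\ g'\in\mathcal A .$$
Since $O$ is closed under subtraction of non-negative functions, $\nu$ is positive, and we may take it to be a probability measure. The integral is bounded below on $\mathcal A$, so it is constant there. Therefore
$$\int(P(b)-P(a))\,d\nu=0\ \text{ for all continuous }P,\qquad\int h(a)\,d\nu\geq\varepsilon .$$

Thus the two marginals of $\nu$ coincide, and they are concentrated on $D^\star$. Disintegrating $\nu$ over its first marginal, we obtain a stationary Markov chain $(y_k)_{k\in\bZ}$ in $D^\star$ for which every pair $(y_k,y_{k+1})$ has law $\nu$. Almost surely $y\in Y$. Since $h$ is bounded on $C$, the reverse Fatou lemma gives
$$\mathbb E\Big[\limsup_j\sum_nw^j_nh(y_n)\Big]\geq\int h(a)\,d\nu\geq\varepsilon .$$
So this upper limit is positive for some $y\in Y$, and then $h(y_n)$ is not $\I$-convergent to $0$. The sequence $(y_n)_{n\in\bN}$ shows that $\STP{\I}$ fails. Under $(R1)$, a trajectory can reach $y_1$ and then follow $y$. By invariance of $\I$ and Lemma~\ref{le:TP}, $\TP{\I}$ fails as well.
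\end{proof}

\begin{thebibliography}{99}

\bibitem{Akin} E. Akin, \emph{The General Topology of Dynamical Systems}, Grad. Stud. Math. 1, Amer. Math. Soc., 1993.

\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin, \emph{Stochastic approximations and differential inclusions}, SIAM J. Control Optim. 44 (2005), 328--348.

\bibitem{Con} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conf. Ser. in Math. 38, Amer. Math. Soc., 1978.

\bibitem{Das} P. Das, S. Dutta, S. A. Mohiuddine and A. Alotaibi, \emph{$A$-statistical cluster points in finite dimensional spaces and application to turnpike theorem}, Abstr. Appl. Anal. (2014), Art. ID 354846.

\bibitem{FKJB} T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin, \emph{On turnpike and dissipativity properties of continuous-time optimal control problems}, Automatica 81 (2017); arXiv:1509.07315.

\bibitem{FS} R. Filip\'ow and P. Szuca, \emph{Density versions of Schur's theorem for ideals generated by submeasures}, J. Combin. Theory Ser. A 117 (2010), 943--956.

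\bibitem{GM} L. Gr\"une and M. A. M\"uller, \emph{On the relation between strict dissipativity and turnpike properties}, Systems Control Lett. 90 (2016), 45--53.

\bibitem{Jen} O. Jenkinson, \emph{Ergodic optimization in dynamical systems}, Ergodic Theory Dynam. Systems 39 (2019), 2593--2618.

\bibitem{LC} P. Leonetti and M. Caprio, \emph{Turnpike in infinite dimension}, Canad. Math. Bull. 65 (2022); arXiv:2012.06808.

\bibitem{Mam03} M. A. Mamedov, \emph{A turnpike theorem for continuous-time control systems when the optimal stationary point is not unique}, Abstr. Appl. Anal. (2003), no. 11, 631--650.

\bibitem{MP} M. A. Mamedov and S. Pehlivan, \emph{Statistical cluster points and turnpike theorem in nonconvex problems}, J. Math. Anal. Appl. 256 (2001), 686--693.

\bibitem{MS} M. Mammadov and P. Szuca, \emph{Invariant ideals and their applications to the turnpike theory}, Canad. Math. Bull. (2023); arXiv:2210.12399.

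\bibitem{McK76} L. W. McKenzie, \emph{Turnpike theory}, Econometrica 44 (1976), 841--865.

\bibitem{PM} S. Pehlivan and M. A. Mamedov, \emph{Statistical cluster points and turnpike}, Optimization 48 (2000).

\bibitem{Zas06} A. J. Zaslavski, \emph{Turnpike Properties in the Calculus of Variations and Optimal Control}, Springer, 2006.

\end{thebibliography}

\end{document}
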